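# A Folk Theorem in Bounded, Locally Lipschitz Strategies for Mean-Variance Portfolio Selection with Rough Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which investment behavior is time-consistent when a mean-variance investor may use the history of her wealth, as the framework of Han and Wong (2021a) permits. We work under the Volterra Heston model, with constant risk aversion and the usual weak equilibrium concept. If the stock price is observed along with wealth and variance, then every square-integrable strategy is a limit of equilibrium outcomes, and every mean-variance pair strictly inside the pre-committed frontier is attained exactly. If only wealth and variance are observed and the leverage correlation is nonzero, the same holds for strategies adapted to the variance and for their frontier. The horizon, the risk aversion, and the Hurst parameter $H\in(0,1/2]$ are arbitrary. Each equilibrium we construct holds a bounded dollar amount, is Lipschitz on bounded sets of paths uniformly up to maturity, and satisfies the equilibrium condition after every history.

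## 1 Introduction

Mean-variance portfolio selection (MVP), which goes back to Markowitz (1952), has two standard solutions in continuous time. The pre-committed strategy (Zhou and Li, 2000) is optimal at the initial date, but the investor later wishes to leave it. The equilibrium strategy (Strotz, 1955; Basak and Chabakauri, 2010; Björk et al., 2017) is one that none of her future selves wishes to leave. The gap between the two values is commonly read as the price of time-consistency. Under rough volatility (Gatheral et al., 2018), Han and Wong (2021b) derive the first solution and Han and Wong (2021a) derive the second.

To handle a non-Markovian state, Han and Wong (2021a) let feedback strategies depend on the whole observed path. They require continuity in the supremum norm and polynomial growth, uniformly in time. Their equilibrium under constant risk aversion makes no use of this freedom, because its dollar amount is deterministic. They read its dependence on the Hurst parameter as a prediction about time-consistent investors, and they leave uniqueness for their extended HJB system open. What else becomes an equilibrium once the investor is allowed to remember? Does time-consistency still have a price?

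Existing results point toward uniqueness. Czichowsky (2013) and Hu et al. (2017) prove it for MVP in open-loop formulations. Hernández and Possamaï (2023) prove it for a refined, path-dependent notion of equilibrium when volatility is not controlled. Multiplicity is familiar on infinite or random horizons (Ekeland and Lazrak, 2010; Landriault et al., 2018), where history-dependent rules can also serve as a means of self-control (Bernheim et al., 2015). On a fixed horizon, a bounded strategy can deliver only vanishing rewards and punishments near maturity. One would therefore expect any scheme of self-control to unravel backward, especially if it is Lipschitz. We show that it need not.

Our method borrows three ideas. Promised payoffs serve as state variables, as in Abreu et al. (1990). Incentives are provided by moving promises tangentially to the boundary of a convex set, as in Fudenberg et al. (1994) and Sannikov (2007). A volatility choice is rewarded through quadratic covariation, as in Cvitanić et al. (2017). These ideas do not apply directly. Covariation is discontinuous in the supremum norm, there is no principal to make a final payment, and the variance can vanish, in which case trading cannot deliver any promise. We replace covariation with a product of moving-average residuals. We then design an account of promises that stays small along every continuous path and closes at maturity without a singular feedback.

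Our findings concern weak equilibria under the Volterra Heston model with constant risk aversion.

- If the stock price is observed, every square-integrable strategy is approximately an equilibrium outcome. The supremum of the equilibrium values equals the pre-committed value.
- If only wealth and variance are observed, as in Han and Wong (2021a), and the correlation is nonzero, every square-integrable strategy adapted to the variance is approximately an equilibrium outcome. Some equilibria are strictly better for the initial self than the known one, and others are arbitrarily worse.
- These equilibria are bounded and have no terminal singularity. On bounded sets of paths, their Lipschitz constants and their distance from the known equilibrium vanish at maturity faster than any power of the remaining time.

Section 2 formulates the problem and states the main theorem. Section 3 constructs the equilibria. Section 4 gives examples, and Section 5 concludes. Appendix A collects facts about Volterra equations, and Appendix B contains the proofs.

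## 2 Problem formulation

### 2.1 Volterra Heston model

Fix $T>0$ and a two-dimensional Brownian motion $W=(W_1,W_2)$. For $\rho\in[-1,1]$, put $\mathbf e=(1,0)$, $\mathbf f=(\rho,\sqrt{1-\rho^2})$, and $B=\mathbf f\cdot W$. The variance $\nu$, the cumulative stock return $R$, and the wealth $M$ satisfy
$$
\begin{aligned}
\nu_t&=\nu_0+\int_0^tK(t-r)\big(\kappa(\phi-\nu_r)\,dr+\sigma\sqrt{\nu_r}\,dB_r\big),\\
dR_t&=\theta\nu_t\,dt+\sqrt{\nu_t}\,dW_{1t},\qquad dM_t=u_t\big(\theta\sqrt{\nu_t}\,dt+dW_{1t}\big),
\end{aligned}\tag{2.1}
$$
where $\nu_0,\kappa,\phi,\sigma>0$ and $\theta\neq0$. A dollar amount $\pi$ corresponds to $u=\sqrt\nu\,\pi$. We set the interest rate to zero, since a deterministic rate is removed by passing to forward wealth. For a constant $\gamma>0$, the reward at time $t$ is
$$J=\mathbb E_t[M_T]-\tfrac\gamma2\operatorname{Var}_t[M_T].$$

**Assumption 2.1.** $K$ is strictly positive and completely monotone. For some $a\in(0,2]$, both $\int_0^hK^2$ and $\int_0^{T'}(K(t+h)-K(t))^2dt$ are $O(h^a)$, for every $T'<\infty$.

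This covers $K(t)=t^{H-1/2}/\Gamma(H+1/2)$ with $H\in(0,1/2]$.

**Assumption 2.2.** One of the following holds.

- **(S)** The investor observes $(M,\nu,R)$.
- **(V)** The investor observes $(M,\nu)$, and $\rho\ne0$.

The *observed market* is $(\nu,R)$ in case (S) and $\nu$ in case (V).

Han and Wong (2021a, Lemma 3.1) obtain the equilibrium dollar amount
$$
\pi^0(t)=\frac\theta\gamma-\frac{\rho\sigma\theta^2}{\gamma}\int_0^{T-t}k_{\kappa+\rho\sigma\theta}(r)\,dr,\tag{2.2}
$$
where $k_\lambda$ solves $k_\lambda+\lambda K*k_\lambda=K$. We write $k=k_\kappa$.

### 2.2 Equilibrium under path-dependent strategies

Let $\Omega_+$ be the set of continuous paths $\omega=(M,\nu,R)$ with $\nu\ge0$ and $\nu(0)=\nu_0$, under the supremum norm. Let $L$ be the resolvent of the first kind, so that $K*L\equiv1$. The functionals
$$
A_t=\int_0^t\nu_r\,dr,\qquad U_t=R_t-\theta A_t,\qquad \sigma N_t=\big(L*(\nu-\nu_0)\big)_t-\kappa\phi t+\kappa A_t\tag{2.3}
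$$
are Lipschitz on $\Omega_+$. In terms of them, the market equations in (2.1) read
$$dU=\sqrt\nu\,\mathbf e\cdot dW,\qquad dN=\sqrt\nu\,\mathbf f\cdot dW.\tag{2.4}$$
A *continuation* of a history $(t,\omega)$ is a continuous process $(\nu,R)$, with $\nu\geq0$, that agrees with $\omega$ up to $t$ and satisfies (2.4) afterward. We take $\mathcal F_t$ to be trivial and require $\sup\nu$ to have all moments.

**Definition 2.3.** A non-anticipative functional of the observed path is *regular* if it is bounded, right-continuous in time with finitely many possible jump dates, and Lipschitz in $\omega$ on each bounded subset of $\Omega_+$, uniformly in $t\in[0,T]$.

A regular $\hat\pi$, with $\hat u=\sqrt\nu\,\hat\pi$, is a *regular equilibrium* if
$$\liminf_{h\downarrow0}\frac{J(t,\omega;\hat u)-J(t,\omega;u_h)}h\ge0$$
for every $t<T$, every $\omega\in\Omega_+$, every continuation, and every progressively measurable $u$ with $\sup_r\mathbb E[u_r^4]<\infty$. Here $u_h$ uses $u$ on $[t,t+h)$ and the feedback $\hat u$ afterward.

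**Lemma 2.4.** *Under a regular $\hat\pi$, the wealth equation has a unique solution on each continuation. It is adapted to $(\nu,R)$ and has all moments. A regular equilibrium is an admissible equilibrium in the sense of Han and Wong (2021a, Definitions 2.6 and 2.7), with the observed variables as the state.*

### 2.3 The folk theorem

Let $\mathcal A$ be the space of processes $\pi$, predictable for the observed market, such that
$$\|\pi\|^2=\mathbb E\Big[\int_0^T\pi^2\,dA+\Big(\int_0^T|\pi|\,dA\Big)^2\Big]<\infty .$$
Let $v^*(m)$ be the infimum of $\operatorname{Var}[M_T]$ over $\pi\in\mathcal A$ with $\mathbb E[M_T]=m$. In case (S), this is the pre-committed frontier. The *outcome* of a feedback is the dollar-amount process that it generates from time zero.

**Theorem 2.5 (Folk theorem).** *Suppose that Assumptions 2.1 and 2.2 hold.*

1. *Every $\pi\in\mathcal A$ is a $\|\cdot\|$-limit of outcomes of regular equilibria.*
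2. *For every $m\in\mathbb R$ and $v>v^*(m)$, some regular equilibrium has $\mathbb E[M_T]=m$ and $\operatorname{Var}[M_T]=v$.*
3. *The equilibria in (1) and (2) can be chosen so that, after every history,*
$$
J(t,\omega;\hat u)-J(t,\omega;u_h)\ \ge\ \frac\gamma4\,\mathbb E\int_t^{t+h}(u_r-\hat u_r)^2dr-O(h^{3/2}),\tag{2.5}
$$
*where $\hat u_r$ is evaluated along the deviating path. Moreover, on each bounded set of paths, both $\sup|\hat\pi(t,\cdot)-\pi^0(t)|$ and the Lipschitz constant of $\hat\pi(t,\cdot)$ are $O((T-t)^n)$ for every $n$.*

The bound on $\hat\pi$ and its Lipschitz constants depend on the target and on the accuracy required.

## 3 Construction of the equilibria

Take $Y=\pm U$ in case (S) and $Y=\pm N$ in case (V). Write $dY=\sqrt\nu\,\mathbf y\cdot dW$ and $\varrho=\mathbf e\cdot\mathbf y$, and choose the sign so that $\theta\varrho>0$.

### 3.1 Plans

The following lemma describes the expected remaining integrated variance. Its lower bound holds even after histories in which the variance has stayed at zero.

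**Lemma 3.1.** *There is a non-anticipative Lipschitz functional $s_t$ of $\nu$, continuous in $t$, such that along every continuation*
$$ds=-dA+\varsigma\,dN,\qquad s_T=0,\qquad\text{where }\ \varsigma(t)=\sigma\int_0^{T-t}k .$$
*For some $c,C>0$ and all $\omega\in\Omega_+$,*
$$c(T-t)^2\le s_t\le C(1+\sup\nu)\sqrt{T-t}.\tag{3.1}$$
*For continuous deterministic $\pi$, put $\psi_\pi(t)=\sigma\theta\int_t^Tk(r-t)\pi(r)\,dr$. Then $(\bar\pi,\bar\zeta)=(\pi,\psi_\pi\mathbf f)$ has the following property: along every continuation of every $(t,\omega)$,*
$$\theta\int_t^T\bar\pi\,dA-\int_t^T\sqrt\nu\,\bar\zeta\cdot dW\quad\text{is a.s. constant.}\tag{3.2}$$

Put $\zeta^0=\psi_{\pi^0}\mathbf f$. The resolvent identity $k_\lambda+(\lambda-\kappa)k*k_\lambda=k$ turns (2.2) into
$$\pi^0+\zeta^0_1=\theta/\gamma,\qquad \zeta^0(T)=0.\tag{3.3}$$

**Definition 3.2.** A *plan* is a pair $(\bar\pi,\bar\zeta)$ of regular functionals of the observed market that satisfies (3.2) and equals $(\pi^0,\zeta^0)$ on $[t_1,T]$ for some $t_1<T$.

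**Lemma 3.3.** *Plans form an affine space, and their first components are dense in $\mathcal A$.*

Fix a plan. By (3.2), its terminal wealth $\bar M_T$ satisfies
$$\bar M_T-\mathbb E[\bar M_T]=\int_0^T\sqrt\nu\,(\bar\pi\mathbf e+\bar\zeta)\cdot dW.\tag{3.4}$$
Its reward at time zero is therefore $M_0+\mathbb E\int_0^T\bar f\,dA$, where
$$f(\pi,w)=\theta\pi-\tfrac\gamma2|\pi\mathbf e+w|^2,\qquad \bar f=f(\bar\pi,\bar\zeta).$$
By (3.3), we may increase $t_1$ so that
$$\gamma(\pi^0\mathbf e+\zeta^0)\cdot\mathbf y\ge\theta\varrho/2\quad\text{on }[t_1,T].\tag{3.5}$$

### 3.2 An account of promises

The investor keeps an account $p=(p_1,p_2)$. Its components are the mean and the reward that she has been promised in excess of the plan. We look for $p_t=P(A_t,s_t,q_t,Z_t)$, where $q$ lies in the closed unit disk and $Z\in\mathbb R^2$. Write $\partial_j=\partial/\partial Z_j$, and define the operators
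$$
\Sigma^\pi=\pi\mathbf e\,\partial_1+\mathbf y\,\partial_2+\varsigma\mathbf f\,\partial_s,\qquad
\mathcal G^\pi=\partial_A-\partial_s+\theta\pi\,\partial_1+\tfrac12\Sigma^\pi\cdot\Sigma^\pi .
$$
Put
$$
F_1^\pi=\theta(\pi-\bar\pi)+\mathcal G^\pi P_1,\qquad
F_2^\pi=f(\pi,\bar\zeta+\Sigma^\pi P_1)-\bar f+\mathcal G^\pi P_2 .
$$
The function $F_2^\pi$ is quadratic in $\pi$. If $\Delta=\gamma(1+\partial_1P_1)^2-\partial_{11}P_2$ is positive, its maximizer is
$$
\hat\pi=\frac{\theta(1+\partial_1P_2)+\varrho\,\partial_{12}P_2+\rho\varsigma\,\partial_{1s}P_2-\gamma(1+\partial_1P_1)(\bar\zeta_1+\varrho\,\partial_2P_1+\rho\varsigma\,\partial_sP_1)}{\Delta}.\tag{3.6}
$$
With $\hat F=F^{\hat\pi}$ and a scalar rate $\Lambda>0$, the memory variables solve
$$
dZ=(dM,dY)-\Lambda Z\,dA,\qquad dq=\mathcal B\,dA,\qquad
\mathcal B=(\partial_qP)^{-1}\big(\Lambda\,Z\cdot\partial_ZP-\hat F\big).\tag{3.7}
$$
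The first equation is an ordinary differential equation for the moving average $(M,Y)-Z$. Thus (3.7) makes sense for every continuous path, and (3.6) defines a feedback strategy.

We use one choice of $(P,\Lambda)$ on $[0,t_1)$ and another on $[t_1,T)$. At $t_1$, we reset $(q,Z)$ without changing $p$. We set $\hat\pi(T)=\pi^0(T)$.

**Lemma 3.4 (Verification).** *Suppose that $\hat\pi$ is regular, $\Delta\ge\gamma/2$, and the first and second derivatives of $P$ in $(s,Z)$ are bounded. Suppose also that $p$ is bounded and continuous in time, with $p_0=p_{T-}=0$ on every path. Then $\hat\pi$ is a regular equilibrium satisfying (2.5). Its terminal wealth has the same mean and variance as $\bar M_T$.*

Identify $\mathbb R^2$ with $\mathbb C$, and write $\langle\cdot,\cdot\rangle$ for the real inner product. On both intervals, we use the Ansatz
$$
\begin{gathered}
P=DQ,\qquad D=\operatorname{diag}(d_1,d_2),\qquad Q=qe^{\varphi},\\
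\varphi=i(\alpha z_2+\beta z_1z_2)-\tfrac\delta2|Z|^2,\qquad z_1=\eta\sin(Z_1/\eta),\qquad z_2=\eta^2\sin(Z_2/\eta^2).
\end{gathered}\tag{3.8}
$$
Each term of $\varphi$ has a role. At $Z=0$, the drift of $z_1z_2$ is $\varrho\pi\,dA$, so this term measures the position actually held. The term $z_2$ makes the promised mean depend on market noise, which changes the variance. Both terms only rotate $Q$. The real part pushes $q$ inward whenever the moving averages lag behind the path.

### 3.3 Enforcing the plan

On $[0,t_1)$, start from $q=Z=0$ and take
$$
\begin{gathered}
d_1=\varepsilon(2-e^{-A}),\qquad d_2=\mu d_1,\qquad \alpha=\ell\chi(q)/d_1,\qquad \beta=b(q)/d_2,\\
\delta=\delta_0e^{-A},\qquad\Lambda=\lambda_0e^{2A+|Z|^2}.
\end{gathered}\tag{3.9}
$$

**Lemma 3.5.** *There is a constant $C_0$, depending only on the plan and the model, with the following property. For each $\varepsilon\in(0,1]$, the smooth functions $\chi,b$ and the positive constants $\ell,\mu,\eta,\delta_0,\lambda_0$ can be chosen so that (3.7) has a unique solution on $[0,t_1]$ for every path, with*
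$$|q|\le1,\qquad|p|\le2\varepsilon,\qquad|\hat\pi|\le C_0,\qquad\Delta\ge\gamma/2 .$$
*The derivatives of $P$ in $Z$ are bounded, and $p$ and $\hat\pi$ are regular on this interval.*

### 3.4 Closing the account

On $[t_1,T)$, put $x=1+1/s$ and take
$$
d_1=\epsilon_0e^{-1/s},\qquad d_2=\mu_0x^{-4}d_1,\qquad\alpha=\delta=\eta=1,\qquad\beta=\beta_0x^{12},\qquad\Lambda=\lambda_1x^{2n}.\tag{3.10}
$$
Restart from $Z=0$ and $q=D(s_{t_1})^{-1}p_{t_1}$.

**Lemma 3.6.** *The positive constants in (3.10) can be chosen independently of $\varepsilon$ so that the following holds for all small $\varepsilon$. System (3.7) has a unique solution on $[t_1,T)$ for every path, with*
$$|q|\le1,\qquad |p|\le C\varepsilon,\qquad p_{T-}=0,\qquad|\hat\pi|\le C,\qquad\Delta\ge\gamma/2,$$
*where $C$ does not depend on $\varepsilon$. The first and second derivatives of $P$ in $(s,Z)$ are bounded. The feedback $\hat\pi$ is regular and has the decay stated in Theorem 2.5(3).*

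This lemma is the reason why the scheme does not unravel. An outstanding reward is paid by correlating the promised mean with the market. An outstanding mean is paid by a change of position, which a much smaller promised reward suffices to enforce. Together, the two operations shrink a small account at whatever rate is needed.

## 4 Examples

Let $V^*\le\infty$ be the supremum of the time-zero reward over $\mathcal A$, and let $V^0$ be the time-zero reward of $\pi^0$.

**Corollary 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold.*

1. *Every number in $(-\infty,V^*)$ is the time-zero value of a regular equilibrium. If $\rho\ne0$, then $V^*>V^0$.*
2. *In case (S), the closure of the set of mean-variance pairs of regular equilibria is $\{(m,v):v\ge v^*(m)\}$, whatever the value of $\gamma$. The supremum of their values is the pre-committed value.*

Bounded deterministic schedules belong to $\mathcal A$ in both cases. Holding no stock, or shorting a stock with a positive risk premium, is therefore approximately time-consistent. So is the schedule (2.2) computed with a wrong Hurst parameter or a wrong risk aversion. The investment horizon effect of Han and Wong (2021a) is thus a property of the particular equilibrium $\pi^0$. It does not follow from time-consistency in their admissible class.

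## 5 Concluding remarks

We have shown that, for path-dependent strategies under Assumption 2.2, the weak equilibrium condition excludes no open set of strategies in $\mathcal A$. Boundedness, local Lipschitz continuity up to maturity, and the equilibrium condition after every history do not restore uniqueness. Roughness motivates the use of such strategies but is not the cause of the multiplicity, since the theorem includes $K\equiv1$.

We verify equilibrium directly and do not check the differentiability conditions in the verification theorem of Han and Wong (2021a). We also do not claim that our equilibria are strong in the sense of He and Jiang (2021), or that they are limits of discrete-time equilibria such as those of Czichowsky (2013) and Desmettre (2026). Two problems remain open. One is the equilibrium set under a prescribed position limit. The other is the analogous result for log returns.

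## A Brief summary of Volterra equations

We use the following facts under Assumption 2.1.

By Gripenberg et al. (1990, Theorems 5.5.4 and 5.3.1), $L$ is the sum of a nonnegative atom at zero and a nonnegative, nonincreasing density. The kernel $k$ is completely monotone. Hence $k$ is positive and nonincreasing, and $k\le K$. Convolving $k+\kappa K*k=K$ with $L$ gives
$$k*L+\kappa\,k*1=1.\tag{A.1}$$

By Abi Jaber et al. (2019, Theorem 7.1), the market in (2.1) has a continuous weak solution with $\nu\ge0$, unique in law. Their Lemma 2.6 states that, for an Itô process $X$ started at zero, $\nu-\nu_0=K*dX$ is equivalent to $L*(\nu-\nu_0)=X$. This gives (2.4).

Their Lemmas 2.4 and 3.1 give all moments of $\sup\nu$. The same estimates apply when $\nu_0$ is replaced by a continuous input curve, with bounds that are polynomial in its supremum. For the restarted model, see also Abi Jaber and El Euch (2019).

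## B Proofs of results

Constants $c,C$ may change from line to line.

### B.1 Proof of Lemma 2.4

Given the market, the equation $dM=\hat\pi\,dR$ has a bounded coefficient that is locally Lipschitz in the path of $M$. Existence and uniqueness for functional Lipschitz equations (Protter, 2005, Theorem V.7), together with localization, give a unique solution adapted to $(\nu,R)$. Boundedness of $\hat\pi$ excludes explosion and gives all moments. It also gives polynomial growth of the reward in the initial path. The law of the state is determined by that of the market.

Extend $\hat u$ to all continuous paths by replacing $\nu$ with $(\nu-\nu(0)+\nu_0)^+$. The extension is continuous in the path, right-continuous in time, and of at most linear growth. Hence it is admissible.

Han and Wong restart from a path $\omega$ whose variance component after $t$ is the adjusted forward curve. Almost surely, this component $\omega^\nu$ is nonnegative on $[0,t]$, starts at $\nu_0$, and makes $L*(\omega^\nu-\nu_0)$ constant on $[t,T]$. These conditions are closed, so they hold on the support. Convolving their restarted equation with $L$ then shows that its solution is a continuation in our sense. Finally, each of their admissible deviations generates a process $u$ with bounded fourth moments. ∎

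### B.2 Proof of Lemma 3.1

By (2.3) and (A.1), every bounded measurable path $\nu$ satisfies
$$A=\bar A+\sigma k*N,\tag{B.1}$$
with a function $\bar A$ that does not depend on the path. Define
$$s_t=\bar A(T)+\sigma\int_0^Tk(T-r)N_{r\wedge t}\,dr-A_t .$$
This functional is Lipschitz, has the stated differential, and vanishes at $T$.

Apply (B.1) to $\tilde\nu=\nu\mathbf 1_{[0,t]}$, and let $\tilde N$ be the corresponding functional. Then
$$s_t=\sigma\int_t^Tk(T-r)(N_t-\tilde N_r)\,dr,$$
where
$$\sigma(N_t-\tilde N_r)=\big[(L*\nu)_t-(L*\tilde\nu)_r\big]+\nu_0L((t,r])+\kappa\phi(r-t).$$
The bracket is nonnegative because $\nu\ge0$ and the density of $L$ is nonincreasing. Thus $s_t\ge\kappa\phi\,k(T)(T-t)^2/2$. The upper bound in (3.1) follows from $k\in L^2(0,T)$.

Along a continuation from time $t$, (B.1) and the stochastic Fubini theorem show that the measure
$$dA_r-\sigma\Big(\int_t^rk(r-r')\,dN_{r'}\Big)dr$$
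is deterministic. Integrating $\theta\pi(r)$ against it and applying stochastic Fubini again gives (3.2). ∎

### B.3 Proof of Lemma 3.3

Let $\mathcal P_0$ be the linear space of regular pairs that depend only on the observed market, satisfy (3.2), and vanish near $T$. The set of plans is $(\pi^0,\zeta^0)+\mathcal P_0$. By dominated convergence, it suffices to approximate a bounded $\pi\in\mathcal A$ that vanishes after some $t_2<T$ by first components of elements of $\mathcal P_0$.

Let $\mathbf Y=(U,N)$ in case (S) and $\mathbf Y=N$ in case (V). Consider an equivalent measure, on the filtration of the observed market, under which $\mathbf Y$ is a local martingale. The brackets of $\mathbf Y$ are unchanged, so (2.4) holds on an extension of the space. By uniqueness in law, this measure is the original one. The theorem of Jacod and Yor (1977), by which such uniqueness implies predictable representation, gives
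$$\theta\int_0^{t_2}\pi\,dA=a_0+\int_0^{t_2}\xi\cdot d\mathbf Y$$
for a constant $a_0$ and a square-integrable integrand $\xi$.

Choose $\pi^n$ and $\xi^n$ on $[0,t_2)$ that are piecewise constant in time, with values that are bounded Lipschitz functions of finitely many past market observations. We can arrange that $\|\pi^n-\pi\|\to0$ and that the stochastic integrals converge in $L^2$. The finite sum
$$a^n_t=a_0-\theta\int_0^t\pi^n\,dA+\int_0^t\xi^n\cdot d\mathbf Y$$
is Lipschitz on bounded sets of paths, and $a^n_{t_2}\to0$ in $L^2$.

Put $\zeta^n=\xi^n_1\mathbf e+\xi^n_2\mathbf f$ in case (S) and $\zeta^n=\xi^n\mathbf f$ in case (V). Let $G_j(a)=j\tanh(a/j)$. On $[0,t_2)$, set
$$\bar\pi=G_j'(a^n)\pi^n-\frac{G_j''(a^n)|\zeta^n|^2}{2\theta},\qquad\bar\zeta=G_j'(a^n)\zeta^n,\qquad\bar a=G_j(a^n).$$
Fix $t_3\in(t_2,T)$, and let $s',\varsigma'$ be given by Lemma 3.1 with horizon $t_3$. On $[t_2,t_3)$, set
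$$\bar\pi=\frac{G_j(a^n_{t_2})}{\theta s'_{t_2}},\qquad\bar\zeta=\theta\bar\pi\,\varsigma'\mathbf f,\qquad\bar a=\theta\bar\pi\,s' .$$
From $t_3$ on, set all three to zero.

The pair $(\bar\pi,\bar\zeta)$ is regular by (3.1). The process $\bar a$ is continuous and satisfies $d\bar a=-\theta\bar\pi\,dA+\sqrt\nu\,\bar\zeta\cdot dW$ along every continuation. This proves (3.2).

Conditionally on time $t_2$, the variable $A_{t_3}-A_{t_2}$ has mean $s'_{t_2}\ge c$ and variance at most $Cs'_{t_2}$. Hence
$$\|\bar\pi\mathbf 1_{[t_2,t_3)}\|^2\le C\,\mathbb E[(a^n_{t_2})^2].$$
On $[0,t_2)$, dominated convergence gives $\bar\pi\to\pi^n$ in norm as $j\to\infty$. Letting $j\to\infty$ and then $n\to\infty$ completes the proof. ∎

### B.4 Proof of Lemma 3.4

Fix a continuation of $(t,\omega)$ and run $u_h$, which we denote by $u$ on all of $[t,T]$. Define
$$g_r=M_r+\mathbb E_r\int_r^T\theta\bar\pi\,dA+p_{1r},\qquad V_r=M_r+\mathbb E_r\int_r^T\bar f\,dA+p_{2r}.$$
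Then $g_T=V_T=M_T$. With $\pi=u/\sqrt\nu$, Itô's formula, (3.2), and (3.7) give
$$
\begin{aligned}
dg&=\nu(F_1^\pi-\hat F_1)\,dr+\sqrt\nu\,(\pi\mathbf e+\bar\zeta+\Sigma^\pi P_1)\cdot dW,\\
dV-\tfrac\gamma2\,d\langle g\rangle&=\nu(F_2^\pi-\hat F_2)\,dr+d(\text{martingale}).
\end{aligned}
$$
The coefficients are polynomials in $(u,\sqrt\nu)$, and in that form the identities also hold where $\nu=0$. The bounds on the derivatives of $P$ make all stochastic integrals square-integrable martingales. Moreover,
$$\nu(F_2^\pi-\hat F_2)=-\tfrac\Delta2(u-\hat u)^2,\qquad|\nu(F_1^\pi-\hat F_1)|\le C(\nu+u^2),$$
and both drifts vanish after $t+h$.

Let $X$ be the martingale part of $g-g_t$, and let $I_h$ be its total drift. Then $\|X_{t+h}\|_{L^2}=O(h^{1/2})$ and $\|I_h\|_{L^2}=O(h)$. Since $I_h$ is $\mathcal F_{t+h}$-measurable,
$$\operatorname{Var}[M_T]\ge\mathbb E\langle X\rangle_T-2\|X_{t+h}\|_{L^2}\|I_h\|_{L^2}.$$
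Consequently,
$$J(t,\omega;u_h)\le V_t-\frac\gamma4\,\mathbb E\int_t^{t+h}(u-\hat u)^2dr+O(h^{3/2}).$$
Without a deviation, both drifts vanish throughout, so $\mathbb E[M_T]=g_t$ and $J(t,\omega;\hat u)=V_t$. This proves (2.5). Since $p_0=0$, the mean and the reward at time zero are those of the plan, and hence so is the variance. ∎

### B.5 Proof of Lemma 3.5

*Step 1: the functions $\chi$ and $b$.* Define the bounded process $\bar\iota$ by $\bar\pi=\theta(1+\bar\iota)/\gamma-\bar\zeta_1$. Let $c_0$ be an upper bound for $\theta^2\bar\iota^2/(2\gamma)+\gamma\bar\zeta_2^2/2$. Choose $I\ge1$ and $\ell$ such that
$$I\ge2\sup|\bar\iota|,\qquad \frac{\theta^2I^2}{2\gamma}\ge c_0+1,\qquad\frac{\theta\varrho\ell}2\ge c_0+1.\tag{B.2}$$
Let $\Phi$ be smooth, odd, and nondecreasing, with $\Phi(y)=y$ on $[0,I/2]$, $\Phi(y)\le y$ on $[0,\infty)$, and $\Phi=I$ on $[2I,\infty)$. For $\mu\in(0,1]$, define on the unit circle
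$$\iota(q)=\begin{cases}\Phi(\mu q_1/q_2),&q_2>0,\\ \Phi(4Iq_1),&q_2\le0,\end{cases}\qquad\quad b(q)=\frac{\theta\,\iota(q)}{\varrho\,q_1}.$$
Both functions are smooth on the circle, and $|b|\le4I|\theta/\varrho|$. Extend $b$ smoothly to the plane with the same bound. Let $\chi$ be smooth with values in $[0,1]$, equal to one for $q_2\le-1/2$ and to zero for $q_2\ge-1/4$.

*Step 2: the boundary inequality at $Z=0$.* Let $|q|=1$ and $Z=0$. For every $\eta$,
$$\partial_1Q=0,\quad\partial_2Q=i\alpha q,\quad\partial_{11}Q=-\delta q,\quad\partial_{12}Q=i\beta q,\quad\partial_{22}Q=-(\alpha^2+\delta)q.\tag{B.3}$$
Put $E=\partial_2P_1=-\ell\chi q_2\ge0$. Since $\langle iq,q\rangle=0$,
$$d_2\langle D^{-1}\hat F,q\rangle=\Psi+\mu\varepsilon e^{-A}-\tfrac12d_2\delta(1+\hat\pi^2),\tag{B.4}$$
where
$$\Psi=\mu q_1\theta(\hat\pi-\bar\pi)+q_2\big(f(\hat\pi,\bar\zeta+E\mathbf y)-\bar f\big)-\frac{\mu\ell^2\chi^2}{2d_1}.$$

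We claim that $\Psi\ge0$ if $\delta=0$ and $\mu$ is small. For $\delta=0$, (3.6) gives $\hat\pi=\theta(1+\iota)/\gamma-\bar\zeta_1-\varrho E$. If $q_2\ge-1/4$, then $\chi=E=0$, and
$$\Psi=\frac{\theta^2}{2\gamma}(\iota-\bar\iota)\big(2\mu q_1-q_2(\iota+\bar\iota)\big).\tag{B.5}$$
There are three cases.

- Suppose $q_2>0$, and put $y=\mu q_1/q_2$. Then (B.5) equals $\frac{\theta^2q_2}{2\gamma}[(y-\bar\iota)^2-(y-\iota)^2]$. This is nonnegative, because $\Phi(y)$ is at least as close to $y$ as any point of $[-I/2,I/2]$.
- Suppose $-1/4\le q_2\le0$. Then $\iota=I\operatorname{sgn}q_1$, and both factors in (B.5) have the sign of $q_1$.
- Suppose $q_2<-1/4$. Then $|\iota|=I$ or $E\ge\ell/2$. By (B.2),
$$f(\hat\pi,\bar\zeta+E\mathbf y)-\bar f\le c_0-\frac{\theta^2\iota^2}{2\gamma}-\theta\varrho E\le-1 .$$
Hence $\Psi\ge1/4-C\mu-\mu\ell^2/(2\varepsilon)$, which is nonnegative for small $\mu$.

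Fix such a $\mu$. Restoring $\delta=\delta_0e^{-A}$ changes $\hat\pi$ and (B.4) by $O(\delta)$, uniformly in the other variables. For all small $\delta_0$, it follows that
$$\langle D^{-1}\hat F,Q\rangle\ge ce^{-A}\quad\text{when }|q|=1,\ Z=0.\tag{B.6}$$

*Step 3: bounds for all $Z$.* Let $\vartheta=\operatorname{Im}\varphi$. With $\varepsilon$ and $\mu$ fixed, we have
$$
\begin{gathered}
\partial_q\vartheta=O(\eta^2),\qquad\partial_1\vartheta=O(\eta^2),\qquad\partial_{11}\vartheta=O(\eta),\\
|\partial_2\vartheta|\le\ell/d_1+O(\eta),\qquad|\partial_{12}\vartheta|\le\sup|b|/d_2 .
\end{gathered}
$$
The $Z$-derivatives of $e^{-\delta|Z|^2/2}$ are $O(\sqrt{\delta_0})$. Thus, as $\eta,\delta_0\to0$,
$$\partial_1P\to0,\qquad\partial_{11}P\to0,\qquad|\partial_2P_1|\le\ell+o(1),\qquad|\partial_{12}P_2|\le\sup|b|+o(1),$$
uniformly in $A$, $Z$, and $|q|\le1$.

Fix $\eta$ and $\delta_0\le1$ small. Then $\partial_qP$ is invertible and $\Delta\ge\gamma/2$. By (3.6), $\hat\pi$ is bounded by a constant $C_0$ that does not depend on $\varepsilon$. With the constants now fixed, each $Z$-derivative of $P$ and of $\partial_AP$ is bounded. Therefore $\langle D^{-1}\hat F,Q\rangle$ is Lipschitz in $Z$, uniformly in the other variables. By (B.6),
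$$\langle D^{-1}\hat F,Q\rangle\ge ce^{-A}-C|Z|\ge-C_1e^A|Z|^2\quad\text{when }|q|=1,$$
where $C_1=C^2/(4c)$ does not depend on $\lambda_0$.

*Step 4: invariance and regularity.* Since $|Q|^2=|q|^2e^{-\delta|Z|^2}$, (3.7) gives
$$\langle q,\mathcal B\rangle=-\Lambda\delta|Z|^2|q|^2-e^{\delta|Z|^2}\langle D^{-1}\hat F,Q\rangle .$$
On the unit circle, this is at most $(C_1-\lambda_0\delta_0)e^{A+|Z|^2}|Z|^2$. Take $\lambda_0\ge C_1/\delta_0$. The field $\mathcal B$ is locally Lipschitz and does not point outward, so the closed disk is invariant. Hence $|p|\le2\varepsilon$.

The moving average $(M,Y)-Z$ stays in the convex hull of the past values of $(M,Y)$. The solution therefore exists on $[0,t_1]$. Over a bounded set of paths, it stays in a compact set on which the coefficients are Lipschitz. The inputs $\nu,A,M,Y,\bar\pi,\bar\zeta$ are Lipschitz in the path on that bounded set. Gronwall's inequality shows that $p$ and $\hat\pi$ are regular. ∎

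### B.6 Proof of Lemma 3.6

*Step 1: linearization.* Let $\mathbf j$ be the vector of first and second derivatives of $P$ in $(s,Z)$. For small $\mathbf j$, both $\hat\pi$ and $\hat F$ are smooth functions of $\mathbf j$, uniformly in $t$. By (3.3), $\hat\pi=\pi^0$ and $\hat F=0$ at $\mathbf j=0$. Write $\hat F=F^{\rm lin}+\mathcal N(t,\mathbf j)$, where $F^{\rm lin}$ is linear in $\mathbf j$, $\mathcal N(t,0)=0$, and $|\partial_{\mathbf j}\mathcal N|\le C|\mathbf j|$. With
$$S^\pi=\mathcal G^\pi P_2-\gamma(\pi\mathbf e+\zeta^0)\cdot\Sigma^\pi P_1,$$
the linear part is
$$F_1^{\rm lin}=\mathcal G^{\pi^0}P_1+\frac\theta\gamma\,\partial_\pi S^\pi\big|_{\pi=\pi^0},\qquad F_2^{\rm lin}=S^{\pi^0}.$$
Here $\varphi$ does not depend on $q$. Thus $D^{-1}F^{\rm lin}=\mathcal M(t,s,Z)Q$ for a real matrix $\mathcal M$ that does not depend on $\epsilon_0$.

*Step 2: coercivity at $Z=0$.* Write $\mu=\mu_0x^{-4}$, with $\mu_0\le1$. At $Z=0$, we have (B.3) with $\alpha=\delta=1$, and
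$$\partial_sP=D'q,\qquad\partial_{ss}P=D''q,\qquad\partial_{1s}P=0,\qquad\partial_{2s}P=D'(iq).$$
Also $D^{-1}D'=O(x^2)$ and $D^{-1}D''=O(x^4)$. In this step, all constants are independent of $\mu_0$ and $\beta_0$.

The term containing $\beta$ in $D^{-1}\mathcal G^{\pi^0}P$ is orthogonal to $q$. Hence $\langle D^{-1}\mathcal G^{\pi^0}P,q\rangle=O(x^4)|q|^2$. Furthermore,
$$
\Sigma^{\pi}P_1=-d_1q_2\,\mathbf y+\varsigma d_1'q_1\,\mathbf f,\qquad
\partial_\pi S^\pi\big|_{\pi^0}=\varrho\beta d_2q_1-\pi^0d_2q_2-\gamma\,\mathbf e\cdot\Sigma^{\pi^0}P_1 .
$$
Using (3.5) and then Young's inequality, we obtain
$$
\begin{aligned}
\langle\mathcal M(t,s,0)q,q\rangle
&\ge\frac{\theta\varrho}\gamma\beta\mu\,q_1^2+\frac{\theta\varrho}{2\mu}q_2^2-\frac{Cx^2}\mu|q_1q_2|-Cx^4|q|^2\\
&\ge\Big(\frac{\theta\varrho}\gamma\beta_0\mu_0-\frac C{\mu_0}\Big)x^8q_1^2+\frac{\theta\varrho}{4\mu_0}x^4q_2^2-Cx^4|q|^2 .
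\end{aligned}
$$
Choose $\mu_0$ small and then $\beta_0$ large, so that this is at least $3|q|^2$.

*Step 3: dissipativity for all $Z$.* The entries of $\mathcal M$ are polynomials of degree at most two in $Z$. Their coefficients are trigonometric polynomials in $Z$, of size at most $Cx^n$ for some $n$. Therefore
$$|\mathcal M(t,s,Z)-\mathcal M(t,s,0)|\le Cx^n(|Z|+|Z|^2).$$
For large $\lambda_1$, it follows that
$$\langle\mathcal MQ,Q\rangle\ge(2-\Lambda|Z|^2)|Q|^2.\tag{B.7}$$
Equation (3.7) now reads
$$\mathcal B=\Lambda(Z\cdot\partial_Z\varphi)\,q-e^{-\varphi}\mathcal M(e^\varphi q)-e^{-\varphi}D^{-1}\mathcal N(t,\mathbf j).\tag{B.8}$$
We have $\operatorname{Re}(Z\cdot\partial_Z\varphi)=-|Z|^2$. By (B.7), the first two terms of (B.8) form a linear map whose quadratic form is at most $-2|q|^2$.

For the last term, write $\mathbf j=\mathcal J(s,Z)q$. For some $n'$,
$$|\mathcal J|\le C\epsilon_0\,e^{-1/s}x^{n'}(1+|Z|^2)e^{-|Z|^2/2}\le C\epsilon_0.\tag{B.9}$$
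For small $\epsilon_0$, the expansion of Step 1 is therefore valid on $|q|\le1$, with $\Delta\ge\gamma/2$ and $\hat\pi$ bounded. On this disk, the $q$-derivative of the last term of (B.8) is at most
$$Ce^{|Z|^2/2}d_2^{-1}|\mathcal J|^2\le C\epsilon_0\,e^{-1/s}x^{2n'+4}(1+|Z|^2)^2e^{-|Z|^2/2}\le C\epsilon_0 .$$
Fix $\epsilon_0\le1$ so that this is at most one. Then, on the disk,
$$\mathcal B(0)=0,\qquad\langle\mathcal B(q)-\mathcal B(q'),q-q'\rangle\le0.\tag{B.10}$$

By (3.1), $|q_{t_1}|\le C\varepsilon$, which is at most one for small $\varepsilon$. By (B.10), $|q|$ is nonincreasing. Hence the solution exists on $[t_1,T)$, and $|p_t|\le C\varepsilon e^{-1/s_t}\to0$.

*Step 4: Lipschitz bounds up to maturity.* Take two paths $\omega,\omega'$ in a fixed bounded set, and put $\tau=T-t$. By (3.1), $c\tau^2\le s_t,s_t'\le C\sqrt\tau$, and $Z,Z'$ are bounded. Call a difference *moderate* if it is at most $C\tau^{-l}\sup|\omega-\omega'|$ for some $l$.

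The differences of $s$ and of $\nu\Lambda(s)$ are moderate. The moving average solves a linear equation with nonnegative damping $\nu\Lambda(s)$, so the difference of $Z$ is moderate.

For bounded $Z$, the field $\mathcal B$ and its derivatives in $(s,Z)$ are bounded by a power of $x$. For the last term of (B.8), this holds because $\mathcal N$ vanishes to second order and $\mathbf j$ carries the factor $e^{-1/s}$. By (B.10),
$$\frac d{dt}|q-q'|\le\big|\nu\,\mathcal B(t,s,Z,q')-\nu'\mathcal B(t,s',Z',q')\big| .$$
The initial value $q_{t_1}$ is Lipschitz in the path by Lemma 3.5. Thus the difference of $q$ is moderate as well.

Finally, $\mathcal J$ and its derivatives in $(s,Z)$ are at most $Ce^{-1/(2s)}\le Ce^{-c/\sqrt\tau}$. Since $\hat\pi$ is Lipschitz in $\mathbf j=\mathcal Jq$,
$$|\hat\pi(t,\omega)-\pi^0(t)|\le Ce^{-c/\sqrt\tau},\qquad|\hat\pi(t,\omega)-\hat\pi(t,\omega')|\le C\tau^{-l}e^{-c/\sqrt\tau}\sup|\omega-\omega'| .$$
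These estimates give regularity and the stated decay. ∎

### B.7 Proof of Theorem 2.5

For every plan and all small $\varepsilon$, Lemmas 3.4–3.6 give a regular equilibrium that satisfies (3) and has the mean and variance of the plan.

*Part (1).* By Lemma 3.3, it suffices to show that its outcome converges to $\bar\pi$ as $\varepsilon\to0$. By Lemma 2.4, all outcomes can be realized on the same market. Put $\xi=\hat\pi-\bar\pi$, which is bounded uniformly in $\varepsilon$. By (3.7),
$$dp_1=-\theta\xi\,dA+dX$$
for a square-integrable martingale $X$ with $X_0=0$. The process $p_1$ vanishes at $0$ and $T$, and $|p_1|\le C\varepsilon$. Itô's formula for $p_1^2$ gives
$$\mathbb E\langle X\rangle_T=2\theta\,\mathbb E\int_0^Tp_1\xi\,dA=O(\varepsilon).$$
Hence $\int_0^t\xi\,dA\to0$ in $L^2$ for each $t$. Testing against step processes and using the bound on $\xi$, we conclude that $\xi\to0$ weakly in $L^2(dA\otimes d\mathbb P)$.

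Now $M_T-\bar M_T=\int_0^T\xi\,dU+X_T$. By (3.4) and the equality of the variances,
$$0=2\,\mathbb E\int_0^T(\bar\pi+\bar\zeta_1)\,\xi\,dA+\mathbb E\int_0^T\xi^2dA+o(1).$$
The first term tends to zero by weak convergence, so the second does too. Finally,
$$\Big(\int_0^T|\xi|\,dA\Big)^2\le A_T\int_0^T\xi^2dA\le CA_T^2 .$$
Dominated convergence gives $\|\xi\|\to0$.

*Part (2).* Mean and variance are continuous on $\mathcal A$, and the mean is a nonconstant affine functional. By Lemma 3.3, plans with mean $m$ are therefore dense among strategies with mean $m$.

The variance is unbounded among these strategies. Indeed, take a continuous deterministic $\pi$ with $\int_0^T\pi(t)\mathbb E[\nu_t]\,dt=0$ and $\pi(T)\ne0$. Its gain has mean zero and variance $\mathbb E\int_0^T|\pi\mathbf e+\psi_\pi\mathbf f|^2dA$. This is positive, by (3.1) and $\psi_\pi(T)=0$. Adding large multiples of $\pi$ makes the variance arbitrarily large.

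On the convex set of plans with mean $m$, the variance thus takes values below and above $v$. Some plan has variance exactly $v$, and so does its equilibrium. ∎

### B.8 Proof of Corollary 4.1

The numbers $m-\gamma v/2$ with $v>v^*(m)$ fill $(-\infty,V^*)$, so the first claim follows from Theorem 2.5(2). In case (S), the outcome of any regular strategy belongs to $\mathcal A$ by Lemma 2.4. By scaling, $v^*(m)$ is a constant multiple of $(m-M_0)^2$. Part (2) follows.

It remains to show that $V^*>V^0$ when $\rho\ne0$. A continuous deterministic $\pi$ has reward
$$M_0+\int_0^T\mathbb E[\nu_t]\,f(\pi,\psi_\pi\mathbf f)\,dt .$$
Put $w(t)=\mathbb E[\nu_t]\big(\rho\pi^0(t)+\psi_{\pi^0}(t)\big)$. By (3.3), the derivative of the reward at $\pi^0$ in a deterministic direction $\xi$ is
$$-\gamma\int_0^Tw\,\psi_\xi\,dt=-\gamma\sigma\theta\int_0^T\xi\,(k*w)\,dt .$$
If $\pi^0$ were optimal, then $k*w=0$, and (A.1) would give $w=0$. However, $\rho\pi^0+\psi_{\pi^0}$ tends to $\rho\theta/\gamma\ne0$ at $T$, and $\mathbb E[\nu_t]$ does not vanish identically near $T$ by (3.1). This is a contradiction. ∎

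## References

Abi Jaber, E. and El Euch, O. (2019). Markovian structure of the Volterra Heston model. *Statist. Probab. Lett.* 149.

Abi Jaber, E., Larsson, M., and Pulido, S. (2019). Affine Volterra processes. *Ann. Appl. Probab.* 29.

Abreu, D., Pearce, D., and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

Basak, S. and Chabakauri, G. (2010). Dynamic mean-variance asset allocation. *Rev. Financ. Stud.* 23.

Bernheim, B. D., Ray, D., and Yeltekin, Ş. (2015). Poverty and self-control. *Econometrica* 83.

Björk, T., Khapko, M., and Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. *Finance Stoch.* 21.

Cvitanić, J., Possamaï, D., and Touzi, N. (2017). Moral hazard in dynamic risk management. *Management Sci.* 63.

Czichowsky, C. (2013). Time-consistent mean-variance portfolio selection in discrete and continuous time. *Finance Stoch.* 17.

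Desmettre, S. (2026). Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions. arXiv:2610.18376.

Ekeland, I. and Lazrak, A. (2010). The golden rule when preferences are time inconsistent. *Math. Financ. Econ.* 4.

Fudenberg, D., Levine, D., and Maskin, E. (1994). The folk theorem with imperfect public information. *Econometrica* 62.

Gatheral, J., Jaisson, T., and Rosenbaum, M. (2018). Volatility is rough. *Quant. Finance* 18.

Gripenberg, G., Londen, S.-O., and Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.

Han, B. and Wong, H. Y. (2021a). Time-inconsistency with rough volatility. *SIAM J. Financial Math.* 12. arXiv:1907.11378.

Han, B. and Wong, H. Y. (2021b). Mean-variance portfolio selection under Volterra Heston model. *Appl. Math. Optim.* 84.

He, X. D. and Jiang, Z. (2021). On the equilibrium strategies for time-inconsistent problems in continuous time. *SIAM J. Control Optim.* 59.

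Hernández, C. and Possamaï, D. (2023). Me, myself and I: a general theory of non-Markovian time-inconsistent stochastic control for sophisticated agents. *Ann. Appl. Probab.* 33.

Hu, Y., Jin, H., and Zhou, X. Y. (2017). Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium. *SIAM J. Control Optim.* 55.

Jacod, J. and Yor, M. (1977). Étude des solutions extrémales et représentation intégrale des solutions pour certains problèmes de martingales. *Z. Wahrsch. Verw. Gebiete* 38.

Landriault, D., Li, B., Li, D., and Young, V. R. (2018). Equilibrium strategies for the mean-variance investment problem over a random horizon. *SIAM J. Financial Math.* 9.

Markowitz, H. (1952). Portfolio selection. *J. Finance* 7.

Protter, P. (2005). *Stochastic Integration and Differential Equations*, 2nd ed. Springer.

Sannikov, Y. (2007). Games with imperfectly observable actions in continuous time. *Econometrica* 75.

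Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Rev. Econ. Stud.* 23.

Zhou, X. Y. and Li, D. (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. *Appl. Math. Optim.* 42.
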